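# Uncertainty principles for the tubal rank of sparse tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Low tubal-rank plus sparse tensor regression involves three integers: the tubal rank $r$, the rank $R$ of the block-circulant matrix, and the number $s$ of non-zero column fibers. We ask how they constrain one another when they refer to the same tensor, as they do for the difference of two decompositions of one regression coefficient. For tubes of length $d_3$ we prove the sharp inequality $Rs\ge r^2d_3$, and we show that $s$ can be replaced by the sum of the ranks of the frontal slices. We then study the role of the arithmetic of $d_3$. For prime $d_3$, Tao's uncertainty principle suggests that a sparse tensor has $R$ close to $rd_3$. This is true for tensors with a fixed number $k$ of non-zero frontal slices, but the largest relative shortfall has exact order $\ell^{-1/(k-1)}$, where $\ell$ is the least prime factor of $d_3$. It is false for column-wise sparse tensors. For every $d_3$, two fibers per lateral slice realize, up to scale, any symmetric multi-rank whose values lie within a factor $4/3$ of each other. We derive consequences for the identifiability of the regression model.

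**MSC2020 subject classifications:** Primary 15A69; secondary 43A25, 62J05.

**Keywords and phrases:** Tubal rank, block-circulant matrix, uncertainty principle, identifiability, tensor regression.

## 1. Introduction

The t-product and the t-SVD ([12, 11]) give third-order tensors a computable notion of rank, the tubal rank, which is now widely used in tensor recovery (see [13]). Roy and Michailidis [18] brought it to the regression model

$$y=\langle \mathcal L^*+\mathcal S^*,\mathcal X\rangle+\varepsilon,\qquad \mathcal X\in\mathbb R^{d_1\times d_2\times d_3}. \tag{1}$$

Here $\mathcal L^*$ has low tubal rank $r$ and describes baseline effects, while $\mathcal S^*$ has $s$ non-zero column fibers and describes idiosyncratic effects. Their penalty, their information criterion and their simulations work with the rank $R$ of the block-circulant matrix $Circ(\mathcal L^*)$. Their Proposition A.1 links the two ranks:

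$$r\le R\le rd_3. \tag{2}$$

Suppose that one coefficient has two decompositions, $\mathcal L+\mathcal S=\mathcal L'+\mathcal S'$. Then the tensor $\mathcal L-\mathcal L'=\mathcal S'-\mathcal S$ has small block-circulant rank and is also sparse. This leads to the question of the present paper: *where in the range (2) can a sparse tensor lie?* For matrices the question does not arise, since $R=r$.

For a single tube ($d_1=d_2=1$) the answer is classical, because $R$ counts the non-zero Fourier coefficients. Donoho and Stark [6] proved that $Rs\ge d_3$. Tao [20] proved that $R+s\ge d_3+1$ when $d_3$ is prime, and Meshulam [16] gave a bound in terms of the divisors of $d_3$. Ranks of Fourier coefficients appear in the uncertainty principles of [15, 22] for non-abelian groups, but the function being transformed there is scalar. The rank-sparsity uncertainty principle of [4] and its t-SVD version [19] bound a product of incoherence parameters, and do not relate $r$, $R$ and $s$.

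Our contributions are as follows.

1. We prove that $Rs\ge r^2d_3$ for every tensor. This gains a factor $r^2$ over the Donoho–Stark bound. It follows from a stronger inequality, which is attained for every $d_3$.
2. For tensors with $k$ non-zero frontal slices, we find the correct analogue of Tao's theorem. For prime $d_3$ and fixed $k$, the largest value of $(rd_3-R)/r$ has order $d_3^{1-1/(k-1)}$, compared with $k-1$ for a single tube.
3. For the two sparsity models of [18], column-wise and element-wise, we show that $R$ can be an arbitrarily small fraction of $rd_3$, even when $d_3$ is prime.

To our knowledge these statements are new. Several of the tools are borrowed. The first proof uses the Harder–Narasimhan filtration of a family of subspaces, as in [8]. The upper bound in the second result adapts the degree reduction used to count roots of sparse polynomials over finite fields ([3, 2, 10]), where the same exponent appears; [5] gives related estimates for Betti numbers of covers. The matching examples encode a recurrence in a determinant, in the manner of [21]. The third result was suggested by repair schemes for storage codes ([9, 23]), which also call for a matrix function with full rank at one point and low rank elsewhere. Its element-wise version uses a theorem of Dvir and Liu [7].

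Section 2 sets up the problem and Section 3 states the results. Section 4 applies them to model (1), and Section 5 lists what remains open. All proofs are in Appendix A.

**Notation:** The frontal slices of $\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$ are written $A_g$, with $g\in\mathbb Z_{d_3}$. A *column fiber* is a column of a frontal slice. The $j$th *lateral slice* consists of the $j$th columns of all the $A_g$. The $d_1\times d_2d_3$ matrix $\mathcal A_{Mat}$ lists all the column fibers, and $Circ(\mathcal A)$ is the block matrix $(A_{g-g'})_{g,g'}$. With $\omega=e^{2\pi\mathrm i/d_3}$, the *Fourier slices* are $\hat A_t=\sum_g\omega^{gt}A_g$. The *multi-rank* is the vector with entries $\rho_t(\mathcal A)=\operatorname{rank}\hat A_t$. For real tensors, $\rho_{-t}=\rho_t$.

## 2. Sparse tensors and their block-circulant rank

The Fourier transform block-diagonalizes $Circ(\mathcal A)$, so the tubal rank and the block-circulant rank are

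$$r(\mathcal A)=\max_t\rho_t(\mathcal A),\qquad R(\mathcal A)=\sum_t\rho_t(\mathcal A).$$

We measure the position of a non-zero tensor in the range (2) by its *rank ratio*

$$\varphi(\mathcal A)=\frac{R(\mathcal A)}{r(\mathcal A)\,d_3}\in\Big[\frac1{d_3},\,1\Big].$$

Let $s(\mathcal A)$ be the number of non-zero column fibers, and let

$$\nu(\mathcal A)=\sum_g\operatorname{rank}A_g\le s(\mathcal A).$$

The quantity $\nu$ is the complexity measure in the slice-wise low-rank regression model of [17]. We also distinguish three kinds of sparsity. A tensor is

- *$k$-slice-sparse* if it has at most $k$ non-zero frontal slices;
- *$k$-column-sparse* if each lateral slice has at most $k$ non-zero column fibers;
- *$k$-element-sparse* if each lateral slice has at most $k$ non-zero entries.

The first and the third each imply the second, and all three agree for a single tube. In the educational data of [18], lateral slices are academic years and frontal slices are levels of teaching experience. Column-sparsity lets the affected levels change from year to year, whereas slice-sparsity keeps them fixed.

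When $d_3$ is prime, the natural extension of Tao's theorem to any of the three classes would read

$$R\ge r\,(d_3-k+1),\qquad\text{that is,}\qquad 1-\varphi\le \frac{k-1}{d_3}. \tag{3}$$

Applying [20] to individual tubes proves (3) when $r=1$, and also when all frontal slices are diagonal. We shall see that (3) fails in general, and that the extent of the failure depends on the kind of sparsity.

## 3. Theoretical results

Theorem 3.1 gives the bound that holds regardless of the arithmetic of $d_3$. Theorems 3.2, 3.3 and 3.4 then treat slice, column and element sparsity in turn.

**Theorem 3.1.** *Let $r_*(\mathcal A)\ge r(\mathcal A)$ be the largest rank of a complex linear combination of the frontal slices of $\mathcal A$. Then*

$$R(\mathcal A)\,\nu(\mathcal A)\ \ge\ d_3\,r_*(\mathcal A)^2. \tag{4}$$

*For every $d_3$ and every $1\le r\le d_3$, equality holds for some real tensor of tubal rank $r$.*

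The left side of (4) is the total rank of the frontal slices times the total rank of the Fourier slices. Any linear transform along the tubes produces linear combinations of frontal slices. Hence (4) also bounds the tubal rank computed with any other transform.

**Corollary 3.1.1.** *Every tensor satisfies $Rs\ge r^2d_3$, and every non-zero $k$-column-sparse tensor satisfies $\varphi\ge 1/k$. If $k$ divides $d_3$, both bounds are attained for every $r$.*

Thus, for a $k$-column-sparse tensor, the factor $d_3$ between the two ends of (2) shrinks to $k$. The extremal tensors in Corollary 3.1.1 are built from subgroups of $\mathbb Z_{d_3}$. One therefore expects a much better bound when $d_3$ has no small divisors, and for slice-sparse tensors this is so.

**Theorem 3.2.** *Let $k\ge2$ and $d_3\ge2$, and let $\ell$ be the least prime factor of $d_3$. Then*

$$\frac{\ell^{-1/(k-1)}}{4(k-1)}\ \le\ \sup_{\mathcal A}\,\{1-\varphi(\mathcal A)\}\ \le\ 3\,\ell^{-1/(k-1)}, \tag{5}$$

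*where the supremum is over all $d_1,d_2$ and all non-zero $k$-slice-sparse $\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$.*

For fixed $k$, this determines the order of the shortfall for every tube length. For prime $d_3$, the order $d_3^{-1}$ predicted by (3) is correct only when $k=2$. With three non-zero frontal slices the true order is $d_3^{-1/2}$.

When each lateral slice may choose its own support, the shortfall no longer tends to zero. In fact the multi-rank can be prescribed freely within a fixed range.

**Theorem 3.3.** *Let $d_3\ge2$ and $m\ge1$. Let $\psi:\mathbb Z_{d_3}\to[(3/4)^m,1]$ take rational values and satisfy $\psi(-t)=\psi(t)$. Then there are an integer $d\ge1$ and a $2^m$-column-sparse tensor $\mathcal A\in\mathbb R^{d\times d\times d_3}$ such that*

$$\rho_t(\mathcal A)=d\,\psi(t)\qquad\text{for all } t.$$

**Corollary 3.3.1.** *Let $c=\log_2(4/3)=0.415\ldots$ For all $k\ge2$ and all $d_3\ge2$, prime or not,*

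$$\frac1k\ \le\ \inf_{\mathcal A}\varphi(\mathcal A)\ \le\ \frac43\,k^{-c}+\frac1{d_3}, \tag{6}$$

*where the infimum is over all $d_1,d_2$ and all non-zero $k$-column-sparse $\mathcal A\in\mathbb R^{d_1\times d_2\times d_3}$.*

The dimension $d$ in the proof of Theorem 3.3 is exponential in $d_3$, but a constant shortfall already occurs at linear size.

**Proposition 3.3.2.** *For every odd $d_3$ there is a $2$-column-sparse real tensor of size $4d_3\times4d_3\times d_3$ with $r=4d_3$ and $R=3d_3^2+1$.*

These tensors violate (3) for every prime $d_3\ge5$. Table 1 gives some exact values.

TABLE 1. *The tensors of Proposition 3.3.2.*

| $d_3$ | $r$ | Lower bound $rd_3/2$ | $R$ | Right side of (3) |
|---|---|---|---|---|
| 7 | 28 | 98 | 148 | 168 |
| 31 | 124 | 1922 | 2884 | 3720 |
| 101 | 404 | 20402 | 30604 | 40400 |

The non-zero fibers in these examples may be dense. The last theorem removes this feature, at the price of letting $k$ grow slowly with $d_3$.

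**Theorem 3.4.** *For every $\epsilon>0$ and all sufficiently large $d_3$, there is a non-zero real tensor with tubes of length $d_3$ that is $d_3^{\epsilon}$-element-sparse and has $\varphi\le\epsilon$.*

**Remark 3.5.** Such a tensor cannot have small integer entries. Suppose that $d_3=p$ is prime, that the entries are integers, and that their absolute values sum to at most $k$ in each lateral slice. A standard determinant argument (compare [14]), recalled in Appendix A, gives

$$R\ge r\,(p-1)\Big(1-\frac{\log k}{\log p}\Big).$$

At $k=p^\epsilon$ this forces $\varphi\ge(1-\epsilon)(1-1/p)$.

## 4. Application to the regression model

In [18], the two components of (1) are separated by a spikiness condition adapted from [1]. The next result shows how much the values of $R$ and $s$ identify by themselves.

**Corollary 4.1.** *Suppose that $\mathcal L+\mathcal S=\mathcal L'+\mathcal S'$, where $R(\mathcal L),R(\mathcal L')\le R$ and $\nu(\mathcal S),\nu(\mathcal S')\le s$. Then*

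$$r(\mathcal L-\mathcal L')\le2\sqrt{Rs/d_3}.$$

*In particular, the decomposition is unique if $4Rs<d_3$. The constant $2$ cannot be lowered, even when $\mathcal S$ and $\mathcal S'$ have at most $s$ non-zero column fibers.*

This is informative when the baseline is concentrated on few frequencies, so that $R$ is well below $rd_3$. Exact ranks are sensitive to noise, so we also give a stable form of the inequality $Rs\ge r^2d_3$.

**Proposition 4.2.** *Let $q\ge0$ be an integer with $q(q+1)\ge 2R(\mathcal L)s(\mathcal S)/d_3$. Then there is a tensor $\mathcal K$ with $r(\mathcal K)\le q$ and*

$$\|\mathcal S-\mathcal K\|_F\le\|\mathcal S-\mathcal L\|_F.$$

To apply it, let $(\tilde{\mathcal L},\tilde{\mathcal S})$ be any estimate in model (1). Let $\tilde R,\tilde s$ be its block-circulant rank and fiber count, and let $R,s$ be the true values. Write $\delta$ for the Frobenius error of $\tilde{\mathcal L}+\tilde{\mathcal S}$. Proposition 4.2, applied to $\tilde{\mathcal S}-\mathcal S^*$ and $\mathcal L^*-\tilde{\mathcal L}$, gives a tensor $\mathcal K$ with

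$$r(\mathcal K)\le\Big\lceil\sqrt{2(R+\tilde R)(s+\tilde s)/d_3}\,\Big\rceil,\qquad \|\tilde{\mathcal L}-\mathcal L^*+\mathcal K\|_F^2+\|\tilde{\mathcal S}-\mathcal S^*-\mathcal K\|_F^2\le5\delta^2 .$$

Apart from the transfer of $\mathcal K$ between them, the components are estimated as accurately as their sum, up to a constant factor.

The results also bear on how the two components are interpreted. Let $\mathcal J\in\mathbb R^{d\times d\times d_3}$ have every frontal slice equal to the identity. It represents an effect that is exactly the same at all $d_3$ levels, and its tubal rank is $d$.

**Corollary 4.3.** *Let $0<\epsilon\le1/4$ and $d_3\ge8$.*

*(a) For some $d$, one can write $\mathcal J=\mathcal L+\mathcal S$ with $r(\mathcal L)\le\epsilon d$ and $\mathcal S$ $k$-column-sparse, where $k\le2\epsilon^{-2.41}$.*

*(b) In any decomposition with $r(\mathcal L)\le \epsilon d$ and $\mathcal S$ $k$-column-sparse, $k\ge(1-\epsilon)/(\epsilon+1/d_3)$. If $\mathcal S$ is $k$-slice-sparse, then also $k\ge1+\log_6\ell$, where $\ell$ is the least prime factor of $d_3$.*

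Thus a bounded number of idiosyncratic fibers per lateral slice can absorb almost all the tubal rank of a constant effect, however long the tubes are. A large prime tube length prevents this for slice-sparse effects, but not for the column-sparse effects of model (1).

## 5. Discussion

We have found the sharp product inequality between tubal rank, block-circulant rank and sparsity, and the order of the best analogue of Tao's theorem for slice-sparse tensors. For column-sparse tensors, the least rank ratio lies between two powers of $k$ for all $2\le k\le d_3$, whatever the arithmetic of $d_3$.

Three quantitative questions remain open. First, we do not know the best exponent in (6) for large prime $d_3$; it lies between $\log_2(4/3)$ and $1$. Second, the two sides of (5) differ by a factor of order $k$, and the upper bound is uninformative once $k-1\ge\log_3\ell$. Third, we do not know whether the sparsity $d_3^\epsilon$ in Theorem 3.4 can be replaced by a constant depending only on $\epsilon$.

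## Appendix A: Proofs

Throughout the appendix we write $n=d_3$. The definitions of Section 2 apply equally to complex tensors. We begin with two lemmas that are used in the constructions.

**Lemma A.1.** *Let $\mathcal A$ and $\mathcal A'$ be complex tensors with tubes of length $n$.*

*(a) The tensor with frontal slices $A_g\oplus A'_g$ has multi-rank $\rho_t(\mathcal A)+\rho_t(\mathcal A')$. It is $k$-column-sparse if both summands are.*

*(b) The tensor with frontal slices $\sum_{g'}A_{g'}\otimes A'_{g-g'}$ has multi-rank $\rho_t(\mathcal A)\rho_t(\mathcal A')$. If the factors are $k$- and $k'$-column-sparse, it is $kk'$-column-sparse. The same holds for element-sparsity.*

*(c) Replacing each entry $a+\mathrm ib$ of $\mathcal A$ by $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$ gives a real tensor with multi-rank $\rho_t(\mathcal A)+\rho_{-t}(\mathcal A)$. This preserves column-sparsity and at most doubles element-sparsity.*

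*Proof.* In (a) and (b), the Fourier slices are $\hat A_t\oplus\hat A'_t$ and $\hat A_t\otimes \hat A'_t$. In (c), a change of basis that does not depend on $g$ turns the $g$th frontal slice into $A_g\oplus\overline{A_g}$. The Fourier slices then become $\hat A_t\oplus\overline{\hat A_{-t}}$. The sparsity claims follow by counting the non-zero terms in one lateral slice. □

**Lemma A.2.** *Let $D_x$ and $F_x$, for $x\in\mathbb Z_n$, be $N\times N$ matrices. There is a $2$-column-sparse complex tensor of size $2nN\times2nN\times n$ with*

$$\rho_t=nN+\sum_{x}\operatorname{rank}(D_{x+t}-F_x)\qquad\text{for all }t.$$

*Proof.* On $\bigoplus_{x\in\mathbb Z_n}\mathbb C^N$, let $D=\bigoplus_xD_x$ and $F=\bigoplus_xF_x$, and let $T$ move summand $x$ to summand $x+1$. Then $T^{-t}DT^t=\bigoplus_xD_{x+t}$. Put

$$M(t)=\begin{pmatrix}I&F\\T^t&DT^t\end{pmatrix}.$$

Multiplying the second block row by $T^{-t}$ and subtracting the first turns it into $(0,\ T^{-t}DT^t-F)$. Hence $M(t)$ has the stated rank.

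Since $T^n=I$, there is a matrix $U$ such that $\Lambda=U^{-1}TU$ is diagonal, with powers of $\omega$ on the diagonal. Conjugating each block of $M(t)$ by $U$ gives

$$\begin{pmatrix}I&U^{-1}FU\\ \Lambda^t&U^{-1}DU\,\Lambda^t\end{pmatrix}. \tag{7}$$

The $j$th column of (7) has the form $a_j+\omega^{g_jt}b_j$, where $a_j$, $b_j$ and $g_j$ do not depend on $t$. Build the $j$th lateral slice by placing $a_j$ at position $0$ and adding $b_j$ at position $g_j$. The resulting tensor has Fourier slices (7). □

### Proof of Theorem 3.1

*Step 1: reduction to two subspaces.* Write $r=r_*(\mathcal A)$ in Steps 1 to 3, and assume $r\ge1$. Choose $c_g$ such that $\sum_gc_gA_g$ has an invertible $r\times r$ submatrix. After a small perturbation, all $c_g$ are non-zero. Restricting every slice to this submatrix increases neither $R$ nor $\nu$, so we may assume $d_1=d_2=r$.

Factor $A_g=P_gQ_g$ through a complex space $V_g$ of dimension $\operatorname{rank}A_g$. Let $V=\bigoplus_gV_g$, so that $\dim V=\nu$. The factors assemble into maps $Q:\mathbb C^r\to V$ and $P:V\to\mathbb C^r$. Let $Z$ and $\Gamma$ act on $V_g$ as the scalars $\omega^g$ and $c_g$, respectively. Then $\hat A_t=PZ^tQ$, and $P\Gamma Q$ is invertible.

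Put $X=\operatorname{im}Q$ and $Y=\ker P$. Then $\dim X=r$, $\Gamma X\cap Y=0$, and $\rho_t=r-\dim(Z^tX\cap Y)$. For a subspace $W\subseteq V$, define

$$h(W)=\frac1n\sum_{t\in\mathbb Z_n}\dim(Z^tX\cap W).$$

Since $R/n=r-h(Y)$, it suffices to prove that

$$h(Y)\le r-r^2/\nu. \tag{8}$$

*Step 2: a filtration.* The function $h$ is non-decreasing and satisfies $h(ZW)=h(W)$. It is also supermodular:

$$h(W)+h(W')\le h(W+W')+h(W\cap W').$$

Indeed, for any subspace $E$, the spaces $E\cap W$ and $E\cap W'$ have intersection $E\cap W\cap W'$, and their sum lies in $E\cap(W+W')$.

Set $W_0=0$. Given a $Z$-invariant subspace $W_{i-1}\ne V$, let

$$\alpha_i=\max_{W\supsetneq W_{i-1}}\frac{h(W)-h(W_{i-1})}{\dim W-\dim W_{i-1}}.$$

The maximum exists because the ratio takes finitely many values. On subspaces containing $W_{i-1}$, the function

$$h(W)-h(W_{i-1})-\alpha_i(\dim W-\dim W_{i-1})$$

is supermodular and non-positive. Its zeros are therefore closed under sums. Let $W_i$ be the largest zero. It strictly contains $W_{i-1}$, and by uniqueness it is $Z$-invariant.

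We obtain $0=W_0\subsetneq\dots\subsetneq W_l=V$. The slopes satisfy $\alpha_1>\dots>\alpha_l\ge0$, because $\alpha_{i+1}\ge\alpha_i$ would contradict the choice of $\alpha_i$ or of $W_i$.

*Step 3: comparison with $Y$.* Let

$$w_i=\dim W_i-\dim W_{i-1},\qquad y_i=\dim(Y\cap W_i)-\dim(Y\cap W_{i-1}).$$

Supermodularity and the definition of $\alpha_i$ give

$$h(Y\cap W_i)-h(Y\cap W_{i-1})\le h\big((Y\cap W_i)+W_{i-1}\big)-h(W_{i-1})\le\alpha_iy_i .$$

Summing over $i$ yields $h(Y)\le\sum_i\alpha_iy_i$.

The operator $\Gamma$ is invertible and is a polynomial in $Z$, so $\Gamma W_j=W_j$. Therefore

$$\dim(\Gamma X\cap W_j)=\dim(X\cap W_j)=h(W_j)=\sum_{i\le j}\alpha_iw_i.$$

In particular, $\sum_i\alpha_iw_i=r$. Since $\Gamma X\cap Y=0$, we also obtain

$$\sum_{i\le j}y_i\le\sum_{i\le j}(1-\alpha_i)w_i\qquad(1\le j\le l).$$

Multiply the $j$th inequality by $\alpha_j-\alpha_{j+1}\ge0$, where $\alpha_{l+1}=0$, and sum over $j$. This gives

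$$h(Y)\le\sum_i\alpha_iy_i\le\sum_i\alpha_i(1-\alpha_i)w_i=r-\sum_i\alpha_i^2w_i.$$

By the Cauchy–Schwarz inequality, $\sum_i\alpha_i^2w_i\ge r^2/\sum_iw_i=r^2/\nu$. This proves (8), and hence (4).

*Step 4: equality.* Given $1\le r\le n$, choose $J\subseteq\mathbb Z_n$ with $J=-J$ and $|J|=r$. Let $\Pi$ be the orthogonal projection of $\mathbb C^{\mathbb Z_n}$ onto the span of the characters indexed by $J$. It is a real matrix, because $J=-J$.

Put $A_g=\Pi e_ge_g^T\Pi$, where $e_g$ is the $g$th standard basis vector. Each $A_g$ has rank one, so $\nu=n$. Moreover, $\hat A_t=\Pi\operatorname{diag}(\omega^{gt})_g\,\Pi$, and the diagonal factor shifts the characters by $t$. Hence $\rho_t=|J\cap(J+t)|$ and $R=r^2$. Finally, $\rho_0=r=\operatorname{rank}\Pi$, so $r(\mathcal A)=r_*(\mathcal A)=r$. □

### Proof of Corollary 3.1.1

The first bound follows from (4) and $\nu\le s$. For the second, choose $t$ with $\rho_t=r$, and keep $r$ lateral slices whose columns in $\hat A_t$ are independent. The subtensor has tubal rank $r$, at most $kr$ non-zero fibers, and block-circulant rank at most $R$. Hence $Rkr\ge r^2n$.

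If $k$ divides $n$, let $A_g=I_r$ when $g$ is a multiple of $n/k$, and let $A_g=0$ otherwise. Then $\hat A_t=kI_r$ if $k$ divides $t$, and $\hat A_t=0$ otherwise. Thus $s=kr$ and $R=rn/k$. □

### Proof of Theorem 3.2

Write $m=k-1$.

*Upper bound.* Let $B_0,\dots,B_m$ be the non-zero frontal slices, at positions $g_0,\dots,g_m$. If there are fewer than $k$, pad the list with zero matrices. For $u$ in the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, put

$$\rho(u)=\operatorname{rank}\Big(B_0+\sum_{i=1}^me^{2\pi\mathrm iu_i}B_i\Big).$$

Let $H\subset\mathbb T^m$ be the group generated by $a=((g_i-g_0)/n)_{i=1}^m$. Its order divides $n$, and $\rho_t=\rho(ta)$. Thus $r$ is the maximum of $\rho$ on $H$, and $R/n$ is its mean on $H$.

We first claim that if $u\in H$ and $v\in\mathbb R^m$ represents an element of $H$ of order $N$, then

$$\frac1N\sum_{j=0}^{N-1}\rho(u+jv)\ge\rho(u)-2r\|v\|_\infty. \tag{9}$$

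The numbers $Nv_i$ are integers, so

$$G(z)=B_0+\sum_{i=1}^me^{2\pi\mathrm iu_i}z^{Nv_i}B_i$$

is a Laurent polynomial. Its rank at $z=e^{2\pi\mathrm ij/N}$ is $\rho(u+jv)$. Take a square submatrix of order $\rho(u)\le r$ that is invertible at $z=1$. Its determinant is a non-zero Laurent polynomial whose exponents have absolute value at most $rN\|v\|_\infty$. It therefore has at most $2rN\|v\|_\infty$ non-zero roots, counted with multiplicity. At each point, the corank of the submatrix is at most the order of vanishing of its determinant. Summing over the $N$th roots of unity proves (9).

Next we generate $H$ by short vectors. Let $H_0=\{0\}$, and suppose that a subgroup $H_i$ has index $n_i\ge2$ in $H$. Choose one point from each coset of $H_i$, and center a closed cube of side $n_i^{-1/m}$ at each chosen point. The cubes have total volume one. If they were pairwise disjoint, their complement would be an open null set, hence empty, and the torus would be disconnected. So two of the cubes meet.

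The difference of their centers lies in $H\setminus H_i$ and has a representative $v^{(i)}$ with $\|v^{(i)}\|_\infty\le n_i^{-1/m}$. Put $H_{i+1}=H_i+\langle v^{(i)}\rangle$. The process ends with $H_l=H$ and $n_l=1$. Each ratio $n_i/n_{i+1}$ is a divisor of $n$ greater than one, so $n_{l-j}\ge\ell^{\,j}$.

Fix $u_0\in H$ with $\rho(u_0)=r$. The sum of independent uniform elements of $H_i$ and $\langle v^{(i)}\rangle$ is uniform on $H_{i+1}$. By (9), the mean of $\rho$ on $u_0+H_{i+1}$ is therefore at least its mean on $u_0+H_i$ minus $2rn_i^{-1/m}$. It follows that

$$1-\varphi\le2\sum_{j\ge1}\ell^{-j/m}=\frac2{\ell^{1/m}-1}.$$

If $\ell^{1/m}\ge3$, the right side is at most $3\ell^{-1/m}$. Otherwise the upper bound in (5) is trivial.

*Lower bound.* Let $b=\lceil\ell^{1/m}\rceil\ge2$. Let $e\le m-1$ be the largest integer with $b^e\le\ell$; then $\ell\le b^{e+1}$. We build integers $1=u_0<u_1<\dots<u_L=\ell$ as follows. For $i=0,\dots,e-1$ in turn, add $b^i$ exactly $b-1$ times. This passes through $b,b^2,\dots,b^e$. Then add powers of $b$ one at a time, following the base-$b$ expansion of $\ell-b^e$.

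Each increment $\delta_j=u_j-u_{j-1}$ belongs to $\{1,b,\dots,b^{m-1}\}$ and equals $u_{i(j)}$ for some $i(j)<j$. Also,

$$L+1\le(2e+1)(b-1)+1\le2m(b-1)\le2m\,\ell^{1/m}.$$

Let $G(z)$ be the square matrix of the following linear system in $y_0,\dots,y_L$:

$$y_j-y_{i(j)}-z^{\delta_j}y_{j-1}=0\quad(1\le j\le L),\qquad y_L=0.$$

Write $[u]=1+z+\dots+z^{u-1}$. Since $[\delta+u]=[\delta]+z^\delta[u]$, the first $L$ equations say exactly that $y_j=[u_j]y_0$ for all $j$. Hence $G(z)$ has corank one if $[\ell]=0$, and is invertible otherwise.

The matrix $G(z)$ has integer coefficients and involves at most $m+1=k$ powers of $z$. The matrices $G(\omega^{tn/\ell})$ are therefore the Fourier slices of a real $k$-slice-sparse tensor. Their rank is $L+1$ if $\ell$ divides $t$, and $L$ otherwise. Thus

$$1-\varphi=\frac{1-1/\ell}{L+1}\ge\frac{\ell^{-1/m}}{4m}.\qquad\square$$

### Proof of Theorem 3.3

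Fix a subset $E\subseteq\mathbb Z_n$. Let $N=2^n$, and index a basis $(e_w)$ of $\mathbb C^N$ by $w\in\{0,1\}^{\mathbb Z_n}$. Define

$$D_xe_w=(-1)^{w_x}e_w,\qquad F_xe_w=e_{w+\mathbf 1_{x+E}},$$

where $\mathbf 1_{x+E}$ is the indicator vector of $x+E$ and addition is modulo $2$. These operators are involutions.

If $t\in E$, then $D_{x+t}$ and $F_x$ anticommute. Hence $(D_{x+t}-F_x)^2=2I$, and $D_{x+t}-F_x$ has rank $N$.

If $t\notin E$, they commute, so $D_{x+t}F_x$ is an involution. Its trace is zero: its diagonal vanishes when $E\neq\emptyset$, and it equals $D_{x+t}$ when $E=\emptyset$. Hence $D_{x+t}-F_x=D_{x+t}(I-D_{x+t}F_x)$ has rank $N/2$.

Lemma A.2 now gives a $2$-column-sparse tensor whose square frontal slices have order $d_0=2nN$. Its multi-rank is $d_0$ on $E$ and $3d_0/4$ off $E$. By Lemma A.1(b), the product of $m$ copies is a $2^m$-column-sparse tensor $\mathcal A^E$ with frontal slices of order $d_0^m$ and multi-rank $d_0^m\psi_E$. Here $\psi_E$ equals $1$ on $E$ and $(3/4)^m$ off $E$.

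The functions $\psi_E$ are the vertices of the cube $[(3/4)^m,1]^{\mathbb Z_n}$. The rational point $\psi$ is therefore a rational convex combination of them. Write $\psi=K^{-1}\sum_EK_E\psi_E$, with non-negative integers $K_E$ that sum to $K$. The direct sum containing $K_E$ copies of each $\mathcal A^E$ has multi-rank $Kd_0^m\psi$. Since $\psi(-t)=\psi(t)$, Lemma A.1(c) gives the required real tensor, with $d=2Kd_0^m$. □

### Proof of Corollary 3.3.1

The lower bound is part of Corollary 3.1.1. For the upper bound, apply Theorem 3.3 with $m=\lfloor\log_2k\rfloor$, with $\psi(0)=1$, and with $\psi(t)=(3/4)^m$ for $t\ne0$. Then $\varphi\le(3/4)^m+1/n$, and $(3/4)^m\le\frac43k^{-c}$. □

### Proof of Proposition 3.3.2

For a function $f:\mathbb Z_n\to\{\pm1\}$, apply Lemma A.2 with $N=1$, $D_x=f(x)$ and $F_x=-f(x)$. The resulting tensor has

$$\rho_t=n+\#\{x:f(x+t)=f(x)\}=\frac{3n}2+\frac12\sum_xf(x)f(x+t). \tag{10}$$

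For odd $n$, choose $f$ with $\sum_xf(x)=1$. Then $\max_t\rho_t=\rho_0=2n$ and $\sum_t\rho_t=(3n^2+1)/2$. Lemma A.1(c) doubles both numbers. □

### Proof of Theorem 3.4

We use the following consequence of the non-rigidity theorem of Dvir and Liu [7].

> For every $\gamma>0$ and all sufficiently large $n$, every complex circulant $n\times n$ matrix is the sum of a matrix of rank at most $\gamma n$ and a matrix with at most $n^\gamma$ non-zero entries in each row and column.

Choose $m\ge1$ with $0.8^m\le\epsilon/2$, and put $\gamma=\min\{0.01,\ \epsilon/(2m)\}$.

Let $f$ have independent uniform signs. For $t\ne0$, the sum $\sum_xf(x)f(x+t)$ has mean zero, and changing one sign changes it by at most $4$. By the bounded differences inequality, it exceeds $n/10$ with probability at most $e^{-n/800}$. For large $n$ we may therefore fix $f$ such that (10) gives $\rho_0=2n$ and $\rho_t\le1.55n$ for all $t\ne0$.

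In (7), take $U$ to be the Fourier matrix. Then $C=U^{-1}\operatorname{diag}(f)U$ is circulant, and the Fourier slices are

$$\begin{pmatrix}I&-C\\ \Lambda^t&C\Lambda^t\end{pmatrix}.$$

Replace both occurrences of $C$ by its sparse part. This changes each $\rho_t$ by at most $2\gamma n$. The new tensor is $2n^\gamma$-element-sparse, and it has $\rho_0\ge1.98n$ and $\rho_t\le1.57n\le0.8\rho_0$ for $t\ne0$.

Apply Lemma A.1(b) to $m$ copies, and then Lemma A.1(c). The result is a real tensor with $\varphi\le0.8^m+1/n$ and with at most $2^{m+1}n^{\epsilon/2}$ non-zero entries per lateral slice. For large $n$, these bounds are at most $\epsilon$ and $n^\epsilon$, respectively. □

### Proof of Remark 3.5

The matrices $\hat A_t$ with $t\ne0$ are Galois conjugates, so they have a common rank $\rho$. If $\rho=r$, the claim is immediate. Otherwise $\rho_0=r$. Let $f\in\mathbb Z[z]$ be an $r\times r$ minor of $\sum_{g=0}^{p-1}A_gz^g$ with $f(1)\ne0$.

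This minor vanishes to order at least $r-\rho$ at each primitive $p$th root of unity. Hence $(1+z+\dots+z^{p-1})^{r-\rho}$ divides $f$ in $\mathbb Z[z]$. By Hadamard's inequality, $p^{r-\rho}\le|f(1)|\le k^r$. The claim follows from $R\ge(p-1)\rho$. □

### Proof of Corollary 4.1

The tensor $\Delta=\mathcal L-\mathcal L'=\mathcal S'-\mathcal S$ has $R(\Delta)\le2R$ and $\nu(\Delta)\le2s$, so Theorem 3.1 gives the bound.

For sharpness, let $\mathcal A$ be an extremal tensor from Corollary 3.1.1, with parameters $r$, $R$ and $s$. Take $\mathcal L=\mathcal S'=\mathcal A\oplus0$ and $\mathcal L'=\mathcal S=0\oplus\mathcal A$. Then $r(\Delta)=2r=2\sqrt{Rs/n}$. □

### Proof of Proposition 4.2

We combine the trace argument of [6] with the removal of the densest lateral slices. Write $R=R(\mathcal L)$ and $s=s(\mathcal S)$. Order the lateral slices so that their numbers of non-zero fibers in $\mathcal S$ satisfy $k_1\ge k_2\ge\cdots$, and put $k_j=0$ for $j>d_2$. There is an $h\in\{0,\dots,q\}$ with

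$$k_{h+1}R/n\le q-h.$$

Otherwise, summing over $h$ would give $Rs/n>q(q+1)/2$. Let $\mathcal S'$ and $\mathcal L'$ be obtained from $\mathcal S$ and $\mathcal L$ by setting the first $h$ lateral slices to zero.

Index the coordinates of $\mathbb R^{d_2n}$ by pairs $(j,g)$. Let $\Pi$ be the orthogonal projection onto the span of the rows of $\mathcal L'_{Mat}$ and all their cyclic shifts in $g$. Up to a permutation of coordinates, this span is the row space of $Circ(\mathcal L')$, so $\operatorname{tr}\Pi\le R$. Since $\Pi$ commutes with the shift, its diagonal entry at $(j,g)$ is a number $p_j\ge0$ that does not depend on $g$. Thus $\sum_jp_j\le R/n$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the non-zero singular values of $\mathcal S'_{Mat}$, with right singular vectors $v_i$. These vectors are orthonormal and are supported on the positions of the non-zero fibers of $\mathcal S'$. Hence the numbers $a_i=\|\Pi v_i\|^2\in[0,1]$ satisfy

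$$\sum_ia_i\le\sum_{j>h}k_jp_j\le q-h.$$

Because $\mathcal L'_{Mat}(I-\Pi)=0$, it follows that

$$\|\mathcal S-\mathcal L\|_F^2\ge\|\mathcal S'_{Mat}(I-\Pi)\|_F^2=\sum_i\sigma_i^2(1-a_i)\ge\sum_{i>q-h}\sigma_i^2 .$$

Let $\mathcal K'_{Mat}$ be the truncated SVD of $\mathcal S'_{Mat}$ with at most $q-h$ terms, and put $\mathcal K=(\mathcal S-\mathcal S')+\mathcal K'$. The first summand has at most $h$ non-zero lateral slices, and the fibers of the second span at most $q-h$ dimensions. Hence $r(\mathcal K)\le q$, and $\|\mathcal S-\mathcal K\|_F^2=\sum_{i>q-h}\sigma_i^2$. □

### Proof of Corollary 4.3

The Fourier slices of $\mathcal J$ are $nI_d$ at $t=0$ and zero elsewhere.

(a) Let $m=\lceil\log_{4/3}(1/\epsilon)\rceil$, so that $2^m\le2\epsilon^{-1/c}\le2\epsilon^{-2.41}$. Take $\mathcal A$ from Theorem 3.3, with $\psi(0)=1$ and $\psi(t)=(3/4)^m$ for $t\ne0$. The matrix $\hat A_0$ is real and invertible. Put $S_g=n\hat A_0^{-1}A_g$ and $\mathcal L=\mathcal J-\mathcal S$. Then $\mathcal S$ is $2^m$-column-sparse, $\hat L_0=0$, and $\rho_t(\mathcal L)=(3/4)^md\le\epsilon d$ for $t\ne0$.

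(b) We have $r(\mathcal S)\ge(1-\epsilon)d$ and $R(\mathcal S)\le d+\epsilon dn$. Therefore

$$\varphi(\mathcal S)\le\frac{\epsilon+1/n}{1-\epsilon}\le\frac12.$$

Corollary 3.1.1 gives the first claim, and in particular $k\ge2$. In the slice-sparse case, Theorem 3.2 gives $3\ell^{-1/(k-1)}\ge1/2$, which is the second claim. □
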